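# Cascaded LSH: Optimal Hash Table Maintenance for Slowly Changing Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of MONGOOSE (Chen et al., 2021) states that an LSH index over $n$ slowly changing neurons can be maintained in amortized time $\widetilde O((C_1+C_2)\|g\|_2)$. We replace the single index by a cascade of snapshots. In the accounting where tables are written one after another, this lowers the price of a batch of $r$ neurons by the factor $(r/n)^{\rho/(1-\rho)}$. The resulting bound is polynomially smaller in the example of Chen et al., and no scheduler for a single index can match it there. We prove that it is optimal up to logarithmic factors, for every batch cost function, among structures built from tables of the given hash family. The lower bound also shows that the original theorem needs a tail condition on the noise. Ours needs none.

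## 1 SLOW CHANGE MODEL

This section sets up the maintenance problem and compares our bound with the known one.

**Settings.** A layer has weights $w_1^{(k)},\dots,w_n^{(k)}\in\mathbb R^d$ in rounds $k=0,\dots,T$. Movement is Euclidean while similarity is angular, so we fix the scale by requiring $\|w_i^{(k)}\|\ge1$. For constants $0<c_2<c_1<1$, an answer to QUERY$(h)$ is *$(c_1,c_2)$-accurate* if it contains every $i$ with $\cos(w_i,h)\ge c_1$ and no $i$ with $\cos(w_i,h)\le c_2$.

We are given a hash family $\mathcal H$ with evaluation time $O(d)$ and collision probability $p(\cos(x,y))$, such as SimHash (Charikar, 2002). The function $p$ is non-decreasing, and Lipschitz near $c_1$ and $c_2$. Put $p_1=p(c_1)$ and $p_2=p(c_2)$, assume $0<p_2<p_1<1$, and let
$$\rho=\frac{\ln p_1}{\ln p_2},\qquad \kappa=\frac{\rho}{1-\rho}.$$
Weights and queries are independent of the hash functions. Throughout, $n$ is large, $\widetilde O$ and $\widetilde\Omega$ hide powers of $\log n$, and powers such as $n^\rho$ are treated as integers.

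Let $N(h)$ be the largest number of neurons having cosine above $c_2$ with $h$ in any one round so far. The usual query bound $\widetilde O(n^\rho d)$ suppresses a crowding term of this kind. Some such term is necessary, since the answer may be all of $[n]$, and we keep it visible.

**Assumption 1.1** (Slow change)**.** *Write $w_i^{(k+1)}-w_i^{(k)}=\mu_i^{(k)}+\xi_i^{(k)}$, where $\mu_i^{(k)}$ is the mean of the step conditioned on the past $\mathcal F_k$. Let $\gamma_i^{(k)}=\mathbb E[\|\xi_i^{(k)}\|^2\mid\mathcal F_k]$. In every round,*
$$\sum_{i=1}^n\|\mu_i^{(k)}\|^2\le C_1^2,\qquad \sum_{i=1}^n(\gamma_i^{(k)})^2\le C_2^2 .$$

Set $C=C_1+C_2$ and $\lambda=\ln^3n$. The *jump rate* $J$ is the least number such that, almost surely,
$$\sum_{i=1}^n\Pr\big[\|\xi_i^{(k)}\|>1/\lambda\mid\mathcal F_k\big]\le J\quad\text{for all }k .$$
This is a parameter and not a further assumption: the Markov and Cauchy–Schwarz inequalities give $J\le\lambda^2C_2\sqrt n$. We call the noise *light-tailed* if $J=\widetilde O(C^2)$. This holds whenever $\mathbb E[\|\xi_i\|^4\mid\mathcal F_k]=\widetilde O(\gamma_i^2)$, and so covers deterministic steps and Gaussian noise.

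**Assumption 1.2** (Batch cost)**.** *Writing $r$ neurons into $n^\rho$ tables costs $T_r=rt_r$. Here $T_r$ is non-decreasing, $t_r$ is non-increasing, and $T_r=n^\rho$ for $r\le n^\alpha$. Tables are written one after another, so a* pass*, which writes $r$ distinct neurons into one table, costs $\tau(r)=T_r/n^\rho$.*

Chen et al. always write to all tables and have no need for the last sentence. It is the accounting under which one insertion costs $T_1=n^\rho$, and Section 5 states what holds without it. As in their theorem, *update time* means time spent on the tables. Bookkeeping for the $S$ neurons changed in a round is counted separately, because the gradient step already spends $\Omega(Sd)$ time on them.

**Results.** Let $a=\min\{\rho,\alpha\}$, and put $g_r=n^{\rho-a}$ for $r\le n^a$ and $g_r=t_r$ for $r>n^a$. Theorem B.1 of Chen et al. (2021) states an update time of $\widetilde O(C\|g\|_2)$. Table 1 compares this with our results on one member of their example family.

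| | Light-tailed noise | Assumption 1.1 alone |
|---|---|---|
| Bound stated by Chen et al. | $n^{1/4}$ | $n^{1/4}$ (fails, see Section 3.3) |
| Lower bound for any single index | $n^{1/4}$ | $n^{1/2}$ |
| **This paper, upper and lower bound** | $n^{1/8}$ | $n^{1/8}$ |

Table 1: Update time up to logarithmic factors, for $C=1$, $\alpha=\rho=1/2$, and $t_r=(n^\rho/r)^{3/4}$ when $r\ge n^\rho$.

## 2 CASCADED MAINTENANCE DATA STRUCTURE

A single index pays for $n^\rho$ tables however few neurons have moved. But $r$ neurons can be searched within the same query budget using only about $n^\rho(r/n)^\kappa$ tables. We exploit this through cascading lazy updates, a scheme that Jiang et al. (2020) introduced for matrix inverses. The section proceeds as follows.

- Section 2.1 gives the main results.
- Section 2.2 describes the algorithm and proves the upper bound.
- Sections 2.3 and 2.4 bound the effect of moving the weights $w$ and the snapshots $u$.
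- Section 2.5 establishes the properties of the potential.
- Section 2.6 compares our bounds with those of MONGOOSE.

### 2.1 MAIN RESULT

**Theorem 2.1** (Cascaded LSH maintenance)**.** *Under Assumptions 1.1 and 1.2, Algorithm 1 has the following guarantees without knowing $C_1$, $C_2$ or $J$.*

1. *Initialization takes time $\widetilde O(dn^{1+\rho})$.*
2. *With probability at least $1-n^{-10}$,* QUERY$(h)$ *returns exactly $\{i:\cos(w_i,h)\ge c_1\}$, and so is $(c_1,c_2)$-accurate. Its expected time is $\widetilde O(n^\rho d+N(h)(n^\rho+d))$, which is $\widetilde O(n^\rho d)$ for $N(h)\le\min\{n^\rho,d\}$.*
3. *Apart from $O(Sd\log n)$ amortized bookkeeping, the amortized expected update time is $\widetilde O(U)$, where*
$$U=\max_{n^\rho\le r\le n}\ \Big(\frac rn\Big)^{\kappa}\,t_r\,\min\{r,\ C\sqrt r+J\}. \tag{1}$$

Let $U_1$ denote (1) with the factor $(r/n)^\kappa$ removed. The classes of structures in the next theorem are specified in Definition 3.1. Algorithm 1 is table-based, and the structure of Chen et al. is single-index.

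**Theorem 2.2** (Matching lower bound)**.** *Let $C\ge1$, $0\le J\le C\sqrt n$, $n\le T\le\mathrm{poly}(n)$ and $K=\widetilde O(n^\rho)$. There is a random sequence of unit weights in dimension $O(\log^3n)$, with $C_1+C_2\le C$ and jump rate at most $J$, on which every table-based structure with query budget $K$ has amortized expected update time $\widetilde\Omega(U)$. The same statement holds for single-index structures with $U_1$ in place of $U$.*

In much of the parameter range, (1) reduces to $C\sqrt n\,t_n$. This is the cost of one full rebuild every $\sqrt n/C$ rounds, so the inefficiency of small batches disappears altogether.

**Corollary 2.3.** *The update time of Algorithm 1 satisfies the following bounds.*

1. *For light-tailed noise it is $\widetilde O\big(C\max_{n^\rho\le r\le n}(r/n)^\kappa\sqrt r\,t_r\big)$. This is always $\widetilde O(C\|g\|_2)$, and it is $\widetilde O(C\sqrt n\,t_n)$ if $\rho\ge1/3$.*
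2. *For arbitrary noise it is $\widetilde O(C\|g\|_2)$ if $\rho\ge1/3$, and $\widetilde O(C\sqrt n\,t_n)$ if $\rho\ge1/2$.*

*Proof.* For $r\ge n^\rho$ we have $g_1,\dots,g_r\ge t_r$, so $\sqrt r\,t_r\le\|g\|_2$. Also, $\rho\ge1/3$ means $\kappa\ge1/2$, and $\rho\ge1/2$ means $\kappa\ge1$.

For Part 1, the inequality $\min\{r,C^2\}\le C\sqrt r$ removes $J$ from (1). Now use $(r/n)^\kappa\sqrt r\,t_r=(r/n)^{\kappa-1/2}T_r/\sqrt n$ and $T_r\le T_n$.

For Part 2, we have $C\sqrt r+J=\widetilde O(C\sqrt n)$. Both claims follow from
$$(r/n)^\kappa\sqrt n\,t_r=(r/n)^{\kappa-1/2}\sqrt r\,t_r=(r/n)^{\kappa-1}T_r/\sqrt n .\qquad\square$$

### 2.2 PROOF OF THEOREM 2.1

Informally, we keep $O(\log n)$ snapshots of the weights, ordered from newest to oldest. The oldest is indexed in full. Every other snapshot indexes only the neurons in which it differs noticeably from the next older one. Each level has a potential, which is a smooth count of the neurons that have left its snapshot. Two facts drive the analysis of a level of capacity $r$.

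- A training step raises the potential by $\widetilde O(C\sqrt r+C^2+J)$ in expectation.
- A rebuild lowers it by $\Omega(r)$.

**Definition of levels.** Let $Q=n^\rho$, $m=\lceil\log_2(n/Q)\rceil$ and $\delta=(1+\ln n)/\lambda$. Level $j\in\{0,\dots,m\}$ has capacity $r_j=\min\{2^jQ,n\}$ and a snapshot $u_j=(u_{j,1},\dots,u_{j,n})$, where $u_0$ always denotes the current $w$. Its member set is
$$A_j=\{i:\|u_{j,i}-u_{j+1,i}\|\ge\delta\}\quad(j<m),\qquad A_m=[n].$$
Level $0$ is a buffer with no tables. Level $j\ge1$ has $L_j$ independent tables, each keyed by $b_j$ independent functions from $\mathcal H$, where
$$b_j=\Big\lceil\frac{\ln(r_j/Q)}{\ln(p_1/p_2)}\Big\rceil,\qquad L_j=\lceil c_0\,p_1^{-b_j}\ln n\rceil$$
and $c_0$ is a large constant. Since $\ln(1/p_1)/\ln(p_1/p_2)=\kappa$,
$$L_j=O\big((r_j/Q)^\kappa\log n\big),\qquad r_jL_jp_2^{b_j}=O(Q\log n). \tag{2}$$
Note that $(n/Q)^\kappa=n^\rho$. We abbreviate
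$$B(r)=(r/Q)^\kappa\tau(r)=(r/n)^\kappa T_r,$$
so that $U=\max_{Q\le r\le n}B(r)\min\{1,\ C/\sqrt r+J/r\}$.

**Definition of the potential.** With $\sigma(y)=1/(1+e^{-y})$, let
$$\psi(x)=\sigma\Big(\sqrt{1+\lambda^2\|x\|^2}-1-\ln n\Big),\qquad \Psi_j=\sum_{i=1}^n\psi(w_i-u_{j,i})\quad(j\in[m]). \tag{3}$$

> **Algorithm 1** Cascaded LSH
>
> INITIALIZE$(w)$. Draw all hash functions, set $u_1,\dots,u_m\leftarrow w$, and write all neurons into the tables of level $m$.
>
> UPDATE$(w)$. Evaluate $\Psi_1,\dots,\Psi_m$ at the new weights. If some $j$ has $\Psi_j>r_{j-1}/2$, take the largest such $j$ and *rebuild level $j$*:
> 1. Set $u_1,\dots,u_j\leftarrow w$, and discard the contents of levels $1,\dots,j$.
> 2. Write $\{u_{j,i}:i\in A_j\}$ into the $L_j$ tables of level $j$.
>
> QUERY$(h)$. Collect $A_0$ and the bucket of $h$ in every table. Return the collected neurons whose current weight satisfies $\cos(w_i,h)\ge c_1$.

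A rebuild never touches a higher level. Outdated entries stay there until that level is discarded.

#### 2.2.1 PROOF OF CORRECTNESS

**Invariants.** After initialization and after every update:

1. $\Psi_j\le r_{j-1}/2$ for all $j\ge1$.
2. The tables of level $j\ge1$ hold exactly $\{u_{j,i}:i\in A_j\}$.
3. $|A_j|\le r_j$ for all $j\ge0$.

Resetting a snapshot makes its potential $n\psi(0)<1$. The first invariant thus follows from the maximality of the rebuilt level.

A rebuild of level $j$ empties $A_0,\dots,A_{j-1}$, rewrites $A_j$, and changes nothing above $j$. An update without a rebuild changes only $A_0$. This proves the second invariant.

Whenever $A_j$ changes for some $j<m$, we have $u_j=w$ at the end of the update. Each member of $A_j$ then contributes at least $1/2$ to $\Psi_{j+1}\le r_j/2$, by Part 2 of Lemma 2.10. This proves the third invariant.

**Recall.** Suppose $\cos(w_i,h)\ge c_1$, and let $j$ be the least level with $i\in A_j$. If $j=0$, then $i$ is collected. Otherwise $i\notin A_0\cup\dots\cup A_{j-1}$, so
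$$\|w_i-u_{j,i}\|\le m\delta=O(1/\log n).$$
On $\{\|x\|\ge1\}$, normalization is the projection onto the unit ball and hence is 1-Lipschitz. Therefore $\cos(u_{j,i},h)\ge c_1-O(1/\log n)$.

The snapshots depend only on the weights, and $b_j=O(\log n)$. Each table of level $j$ therefore yields $i$ independently with probability at least
$$(p_1-O(1/\log n))^{b_j}=\Omega(p_1^{b_j}).$$
For large $c_0$, all $L_j$ tables miss $i$ with probability at most $n^{-11}$. A union bound over $i$ and the final cosine test give the claimed answer.

#### 2.2.2 INITIALIZATION, UPDATE AND QUERY COSTS

**Lemma 2.4** (Initialization time)**.** INITIALIZE *takes time $\widetilde O(dn^{1+\rho})$.*

*Proof.* It evaluates $nL_mb_m=\widetilde O(n^{1+\rho})$ hash values and stores $m$ snapshots. □

**Lemma 2.5** (Update time)**.** *The amortized expected update time is $\widetilde O(U)$, and the amortized bookkeeping time is $O(Sd\log n)$.*

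*Proof.* Let $\Psi_j^{(k)}$ be the potential at the end of round $k$. Let $\Psi_j^{(k+1/2)}$ be its value once $w^{(k+1)}$ has arrived but before any snapshot changes. Then
$$\Psi_j^{(k+1)}-\Psi_j^{(k)}=\underbrace{\big(\Psi_j^{(k+1/2)}-\Psi_j^{(k)}\big)}_{w\text{ move}}-\underbrace{\big(\Psi_j^{(k+1/2)}-\Psi_j^{(k+1)}\big)}_{u\text{ move}}. \tag{4}$$
The potential starts at its minimum value $n\psi(0)$, so the sum of (4) over $k<T$ is non-negative. Let $R_j$ count the rebuilds of level $j$. Lemmas 2.7 and 2.9 give
$$\frac{r_j}{8}\,\mathbb E[R_j]\le T\big((2\lambda C_1+8\lambda^2C_2)\sqrt{r_j}+\lambda^2C_1^2+J\big).$$
We also have $R_j\le T$ and $\min\{1,C^2/r_j\}\le C/\sqrt{r_j}$. Hence
$$\frac{\mathbb E[R_j]}{T}=\widetilde O\Big(\min\Big\{1,\ \frac{C}{\sqrt{r_j}}+\frac{J}{r_j}\Big\}\Big). \tag{5}$$
A rebuild of level $j$ makes $L_j$ passes over at most $r_j$ neurons. By (2) it costs $O(B(r_j)\log n)$. Discarding a table is charged to the pass that wrote it. Multiplying by (5) and summing over the $m$ levels gives $\widetilde O(U)$.

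For the bookkeeping, level $j$ maintains $\Psi_j$, the set $\{i:\|w_i-u_{j,i}\|\ge\delta\}$, and the list of neurons changed since $u_j$ was last reset. A changed neuron costs $O(d)$ per level. A reset copies only the listed rows, and this is charged to the changes that listed them. The set kept at level $1$ is $A_0$. When level $j<m$ is rebuilt, the set kept at level $j+1$ is the new $A_j$. □

**Lemma 2.6** (Query time)**.** QUERY$(h)$ *inspects $\widetilde O((1+N(h))n^\rho)$ entries in expectation and takes expected time $\widetilde O(n^\rho d+N(h)(n^\rho+d))$.*

*Proof.* Hashing $h$ and scanning $A_0$ take time $\widetilde O(n^\rho d)$. At level $j$, members with $\cos(u_{j,i},h)\le c_2$ cause $O(Q\log n)$ collisions in expectation, by (2). The snapshot $u_j$ is the weight matrix of some round so far, so at most $N(h)$ other members exist. Each is met at most $L_j=\widetilde O(n^\rho)$ times. By marking collected neurons, we compute each cosine only once. □

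Theorem 2.1 follows once Lemmas 2.7 to 2.10 are proved.

### 2.3 BOUNDING $w$ MOVE

**Lemma 2.7** ($w$ move)**.** *For all $j\in[m]$ and all $k$,*
$$\mathbb E\big[\Psi_j^{(k+1/2)}-\Psi_j^{(k)}\mid\mathcal F_k\big]\le(2\lambda C_1+8\lambda^2C_2)\sqrt{r_j}+\lambda^2C_1^2+J .$$

*Proof.* The vectors $x_i=w_i^{(k)}-u_{j,i}$ are determined by $\mathcal F_k$. Apply Lemma 2.8 below to each of them and sum over $i$. Since $\psi\le1$, the first invariant gives $\sum_i\psi(x_i)^2\le\Psi_j^{(k)}\le r_j$. By Cauchy–Schwarz and Assumption 1.1,
$$\sum_{i=1}^n\psi(x_i)\big(2\lambda\|\mu_i^{(k)}\|+8\lambda^2\gamma_i^{(k)}\big)\le(2\lambda C_1+8\lambda^2C_2)\sqrt{r_j}.$$
The jump probabilities sum to at most $J$. At most $\lambda^2C_1^2$ neurons have $\|\mu_i^{(k)}\|>1/\lambda$. □

The proof used the following estimate for a single neuron.

**Lemma 2.8.** *Fix $x,\mu\in\mathbb R^d$, and let $\xi$ satisfy $\mathbb E[\xi]=0$ and $\mathbb E\|\xi\|^2=\gamma$. Then*
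$$\mathbb E[\psi(x+\mu+\xi)]-\psi(x)\le\psi(x)\big(2\lambda\|\mu\|+8\lambda^2\gamma\big)+\Pr[\|\xi\|>1/\lambda]+\mathbf 1[\|\mu\|>1/\lambda].$$

*Proof.* If $\|\mu\|>1/\lambda$, the claim follows from $0\le\psi\le1$. Otherwise put $y=x+\mu$. Part 4 of Lemma 2.10 and the bound $e^s\le1+2s$ on $[0,1]$ give
$$\psi(y)\le(1+2\lambda\|\mu\|)\psi(x),\qquad\psi(y)\le e\,\psi(x). \tag{6}$$
We claim that for every value of $\xi$,
$$\psi(y+\xi)\le\psi(y)+\langle\nabla\psi(y),\xi\rangle+e\lambda^2\psi(y)\|\xi\|^2+\mathbf 1[\|\xi\|>1/\lambda]. \tag{7}$$
If $\|\xi\|\le1/\lambda$, Parts 3 and 4 of Lemma 2.10 bound the Hessian on the segment from $y$ to $y+\xi$ by $2e\lambda^2\psi(y)$. Then (7) is Taylor's theorem. If $\|\xi\|>1/\lambda$, then
$$|\langle\nabla\psi(y),\xi\rangle|\le\lambda\psi(y)\|\xi\|\le\lambda^2\psi(y)\|\xi\|^2,$$
so the right side of (7) is at least $1$.

Take expectations in (7). The linear term vanishes because $y$ is not random. Substituting (6) and using $e^2<8$ finishes the proof. □

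### 2.4 BOUNDING $u$ MOVE

**Lemma 2.9** ($u$ move)**.** *The difference $\Psi_j^{(k+1/2)}-\Psi_j^{(k+1)}$ is non-negative. It is at least $r_j/8$ if level $j$ is rebuilt in round $k+1$.*

*Proof.* **Case 1.** No level $j'\ge j$ is rebuilt. Then $u_j$ is unchanged and the difference is zero.

**Case 2.** Some level $j'\ge j$ is rebuilt. Then $\Psi_j$ falls to its minimum value $n\psi(0)<1$. If $j'=j$, it falls from above $r_{j-1}/2\ge r_j/4$, and $r_j/4-1\ge r_j/8$. □

### 2.5 POTENTIAL FUNCTION $\psi$

The useful feature of (3) is that the derivatives of $\psi$ are bounded in terms of $\psi$ itself. This replaces the sorting of coordinates in the analysis of Chen et al.

**Lemma 2.10** (Properties of $\psi$)**.** *For all $x,y\in\mathbb R^d$:*

1. *$1/(n+1)=\psi(0)\le\psi(x)\le1$;*
2. *$\psi(x)\ge1/2$ if $\|x\|\ge\delta$;*
3. *$\|\nabla\psi(x)\|\le\lambda\psi(x)$ and $\|\nabla^2\psi(x)\|_{\mathrm{op}}\le2\lambda^2\psi(x)$;*
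4. *$\psi(x+y)\le e^{\lambda\|y\|}\psi(x)$.*

*Proof.* Let $\phi(x)=\sqrt{1+\lambda^2\|x\|^2}$.

**Parts 1 and 2.** The function $\sigma$ is increasing, with $\sigma(-\ln n)=1/(n+1)$ and $\sigma(0)=1/2$. Moreover, $\phi(x)\ge\max\{1,\lambda\|x\|\}$.

**Part 3.** We have $\nabla\phi=\lambda^2x/\phi$ and $\nabla^2\phi=(\lambda^2I-\nabla\phi\nabla\phi^\top)/\phi$. Thus $\|\nabla\phi\|\le\lambda$ and $0\preceq\nabla^2\phi\preceq\lambda^2I$. Both $\sigma'=\sigma(1-\sigma)$ and $\sigma''=\sigma'(1-2\sigma)$ are at most $\sigma$ in absolute value. The bounds now follow from
$$\nabla\psi=\sigma'\nabla\phi,\qquad\nabla^2\psi=\sigma''\nabla\phi\nabla\phi^\top+\sigma'\nabla^2\phi .$$

**Part 4.** By Part 3, $\ln\psi$ is $\lambda$-Lipschitz. □

### 2.6 EXAMPLES

**Comparing with sequential updating.** Let
$$\nu_i=\frac1T\sum_{k<T}\mathbb E\big[\|\mu_i^{(k)}\|+\gamma_i^{(k)}\big],$$
and let $V(s)$ be the sum of the $\nu_i$ after the $\lfloor s\rfloor$ largest are removed. Theorem B.9 of Chen et al. states the update time $\widetilde O(n^\rho V(0))$. Algorithm 1 improves on this as well.

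**Theorem 2.11** (Instance-dependent bound)**.** *Without the bounds of Assumption 1.1, Algorithm 1 has amortized expected update time*
$$\widetilde O\Big(\max_{n^\rho\le r\le n}(r/n)^\kappa\,t_r\,V(r/16)\Big).$$

*Proof.* By $\psi\le1$ and Markov's inequality, the right side of Lemma 2.8 is at most $9\lambda^2(\|\mu\|+\gamma)$. Remove from $\Psi_j$ the $\lfloor r_j/16\rfloor$ neurons with the largest $\nu_i$. The $w$ moves raise the remaining sum by at most $9\lambda^2T\,V(r_j/16)$ in total expectation.

This sum starts at its minimum and never rises in a $u$ move. A rebuild of level $j$ lowers it by at least $r_j/4-r_j/16-1\ge r_j/8$. Hence $\mathbb E[R_j]/T\le72\lambda^2V(r_j/16)/r_j$, and we conclude as in Lemma 2.5. □

For instance, suppose that an unknown set of $s$ neurons does all the moving. The bound then improves on $n^\rho V(0)$ by the factor $\widetilde O((s/n)^\kappa)$. This holds even when batching saves nothing, that is, when $t_r=n^\rho$.

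**Comparing with batch updating of a single index.**

**Example 2.12.** *Let $\alpha\le\rho$ and $\beta\in(1/2,1)$, and take $t_r=n^{\rho-\alpha}(n^\alpha/r)^\beta$ for $r\ge n^\alpha$. The case $\alpha=\rho$ is Example B.11 of Chen et al., normalized so that $t_r$ is continuous at $n^\alpha$. We have*
$$\|g\|_2=\Theta(n^{\rho-\alpha/2}),\qquad\sqrt n\,t_n=n^{\rho-\alpha/2-(\beta-1/2)(1-\alpha)} .$$
*The expression $(r/n)^\kappa\sqrt r\,t_r$ is a power of $r$, so it is largest at an endpoint of $[n^\rho,n]$. At $r=n^\rho$ it is at most $n^{-\rho}\|g\|_2$. For light-tailed noise and every $\rho\in(0,1)$, the update time is therefore*
$$\widetilde O\big(C\|g\|_2\cdot n^{-\min\{\rho,\ (\beta-1/2)(1-\alpha)\}}\big).$$

For $\beta\le1/2$, the quantities $\|g\|_2$ and $\sqrt n\,t_n$ agree up to logarithmic factors. In that case Theorem 2.2 excludes a polynomial worst-case gain for $1\le C\le\sqrt n$.

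## 3 LOWER BOUND

In this section we prove Theorem 2.2. The structures considered may choose their schedule with full knowledge of future weights.

**Definition 3.1.** A *table-based structure* has a buffer of neurons and any finite number of tables, subject to these rules.

- The key of each table concatenates $O(\log n)$ independent functions from $\mathcal H$. Key lengths may differ between tables.
- An entry files a neuron under its current weight or an earlier one. Entries are written in passes, priced as in Assumption 1.2. The initial tables, the buffer and all deletions are free.
- The schedule may be any function of the entire weight sequence, but does not depend on the hash functions.
- A query inspects the buffer and its own bucket in every table.

It has *query budget $K$* if the following holds in every round, for every $h$ with $N(h)\le1$. Each neuron with $\cos(w_i,h)\ge c_1$ is inspected with probability at least $1/2$, and at most $K$ entries are inspected in expectation. Both statements refer to the randomness of the hash functions.

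It is *single-index* if it writes each batch to all tables, paying $T_s$ for a batch of $s$ neurons.

### 3.1 COST OF ONE WINDOW

**Construction.** Let $\epsilon=1/\ln n$ and $c=c_2-2\epsilon$. Choose unit vectors $z_{i,q}$, for $i\in[n]$ and $0\le q\le T$, whose pairwise inner products lie in $[-\epsilon,\epsilon]$. Random unit vectors in dimension $O(\epsilon^{-2}\log n)$ have this property with high probability. Add two further orthonormal directions $f,f'$, and put
$$W(z)=\sqrt c\,f+\sqrt{1-c}\,z .$$
Neuron $i$ has weight $W(z)$, where $z$ visits the *waypoints* $z_{i,0},z_{i,1},\dots$ in order. It either jumps between them or follows the shortest spherical arcs.

With $\theta=(c_1-c)/(1-c)$, define the unit queries $h_{i,q}=W(\theta z_{i,q}+\sqrt{1-\theta^2}f')$. Every position $W(z)$ of every neuron satisfies
$$\langle W(z),h_{i,q}\rangle=c+(c_1-c)\langle z,z_{i,q}\rangle\le c_1, \tag{8}$$
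with equality at $z=z_{i,q}$.

Suppose that $z$ lies on an arc whose endpoints $z',z''$ both differ from $z_{i,q}$. Write $z=xz'+yz''$ with $x,y\ge0$. Then $1=\|z\|^2\ge(1-\epsilon)(x+y)^2/2$, so $x+y\le2$ and $|\langle z,z_{i,q}\rangle|\le2\epsilon$. For such $z$,
$$c_2-4\epsilon\le\langle W(z),h_{i,q}\rangle\le c_2 . \tag{9}$$
In particular, $N(h_{i,q})\le1$.

Key lengths are $O(\log n)$ and $p$ is Lipschitz near $c_2$. Hence there is a constant $\Lambda\ge1$ with $p(c_2-4\epsilon)^b\ge p_2^b/\Lambda$ for every key length $b$. We may assume $K\ge n^\rho$, and we set $K'=2\Lambda K$.

**Lemma 3.2** (Window cost)**.** *Let $r\ge4K'$. Suppose that each neuron in a set $R$ of size $r$ starts a window of rounds at a waypoint and ends it at a later one. During the window, a table-based structure with budget $K$ pays at least*
$$\tfrac14\big(r/(4K')\big)^\kappa\,\tau(r)=\widetilde\Omega(B(r)).$$
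*A single-index structure pays at least $T_r/4$.*

*Proof.* Consider the entries present at the end of the window. Let $b(e)$ be the key length of entry $e$, with $b(e)=0$ in the buffer, and put $Z=\sum_ep_2^{b(e)}$. For $i\in R$, let $h_i$ be the query of the waypoint at which $i$ ends.

Fix distinct $i,i'\in R$. Every entry belongs to a neuron other than $i$ or to a neuron other than $i'$. By (9), one of the queries $h_i,h_{i'}$ therefore inspects it with probability at least $p_2^{b(e)}/\Lambda$. The two queries inspect at most $2K$ entries in expectation, so $Z\le K'$.

Call a table entry *new* if it belongs to a neuron of $R$ and was written during the window. Let $M$ be the number of new entries. By (8), $h_i$ inspects a new entry of $i$ with probability at most $p_1^{b(e)}=(p_2^{b(e)})^\rho$. By (9), it inspects any other entry of $i$ with probability at most $p_2^{b(e)}$. Summing the recall requirement over $i\in R$ and applying Hölder's inequality gives
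$$\frac r2\le Z+\sum_{e\text{ new}}\big(p_2^{b(e)}\big)^\rho\le K'+M^{1-\rho}(K')^{\rho}.$$
Since $K'\le r/4$ and $1/(1-\rho)=1+\kappa$, we obtain
$$M\ge\frac r4\Big(\frac r{4K'}\Big)^\kappa .$$
A pass that writes $s$ new entries has $s\le r$, so it costs at least $\tau(s)\ge s\,\tau(r)/r$. Summing over passes proves the first claim.

The recall requirement also shows that at least $r/2-Z\ge r/4$ neurons of $R$ have a new entry. In a single-index structure, a batch containing $s$ of them costs at least $T_s\ge s\,t_r$. This proves the second claim. □

### 3.2 PROOF OF THEOREM 2.2

Let $F(r)=B(r)\min\{1,C/\sqrt r+J/r\}$. Since $B$ is non-decreasing, $F(r')\ge(r/r')F(r)$ whenever $r'\ge r$. As $K'=\widetilde O(n^\rho)$, we can fix an integer $r\in[16K',n]$ with $F(r)=\widetilde\Omega(U)$.

**Case 1.** $J\le C\sqrt r$. Divide time into windows of $\ell=\lceil\pi\sqrt r/C\rceil\le T$ rounds. In each window, neurons $1,\dots,r$ follow their arcs to the next waypoints in $\ell$ equal steps, and the other neurons stay fixed. Every step has length at most $C/\sqrt r$. Thus $C_1\le C$, and both $C_2$ and the jump rate are zero. By Lemma 3.2, the amortized cost is
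$$\widetilde\Omega(B(r)/\ell)=\widetilde\Omega\big(B(r)\min\{1,C/\sqrt r\}\big)=\widetilde\Omega(F(r)).$$

**Case 2.** $J>C\sqrt r$. Put $s=\lfloor\min\{J,r\}/(2\lambda)\rfloor$, which is positive because $J\ge n^{\rho/2}$. In each round, a fresh uniformly random set of $s$ neurons jumps to its next waypoints.

Each neuron moves with probability $s/n$, by a distance of at most $2$. So $\|\mu_i\|\le2s/n\le1/\lambda$ and $\gamma_i\le4s/n$, which gives $C_1+C_2\le6s/\sqrt n\le C$. A neuron that stays put has $\xi_i=-\mu_i$, so the jump rate is at most $s\le J$.

Use windows of $\ell=\lceil r/s\rceil\le T$ rounds, and let $X$ count the distinct neurons that move in a window. Then
$$X\le s\ell\le2r,\qquad\mathbb E[X]=n\big(1-(1-s/n)^\ell\big)\ge n(1-e^{-r/n})\ge r/2 .$$
It follows that $\Pr[X\ge r/4]\ge1/8$. On this event Lemma 3.2 applies to $\lceil r/4\rceil$ neurons, and $B(\lceil r/4\rceil)\ge4^{-1-\kappa}B(r)$. The amortized expected cost is therefore
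$$\widetilde\Omega(B(r)/\ell)=\widetilde\Omega\big(B(r)\min\{1,J/r\}\big)=\widetilde\Omega(F(r)).$$

For single-index structures, repeat the argument with $T_r$ in place of $B(r)$, using the second claim of Lemma 3.2. □

### 3.3 CONSEQUENCE FOR THE ORIGINAL BOUND

Take Example 2.12 with $\alpha=\rho$, $C=1$ and $J=\sqrt n$. The term $r=n^\rho$ shows that $U_1\ge n^{\min\{\rho,1/2\}}$, whereas $\|g\|_2=\Theta(n^{\rho/2})$. So no single-index structure attains $\widetilde O(C\|g\|_2)$ under Assumption 1.1 alone.

The gap in the earlier proof is in Eq. (10) of Chen et al. (2021). The sorting permutation $\pi$ there depends on the new noise. The coefficient $g_{\pi^{-1}(i)}$ therefore cannot be taken outside the expectation, and the first-order term need not vanish.

## 4 RELATED WORK

### 4.1 LAZY UPDATES FOR SLOWLY CHANGING VECTORS

The problem, the slow change assumption and the batch costs $t_r$ come from Chen et al. (2021). They adapt the scheduler of Cohen et al. (2019), which is also the origin of the two-move decomposition (4).

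The closest algorithmic precedent is the cascading scheme of Jiang et al. (2020). It keeps a chain of increasingly old snapshots, in which a level of capacity $r$ lasts about $\sqrt r$ rounds, and they implement three levels for linear programming. Lee & Vempala (2021) treat steps of bounded $\ell_2$ norm by splitting the error tolerance evenly over $O(\log n)$ time scales. We use both ideas. Potentials with exponential growth are also standard in that literature. Any of these schedulers, when used to update one LSH index, is subject to the bound $\widetilde\Omega(U_1)$.

### 4.2 DYNAMIC SIMILARITY SEARCH

Keeping static structures of doubling sizes is the logarithmic method of Bentley & Saxe (1980). Trading key length against the number of tables is a standard calculation in the framework of Indyk & Motwani (1998), and Ahle et al. (2017) keep several key lengths at once for range reporting.

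Andoni et al. (2017) and Christiani (2017) give trade-offs between query time and the cost per stored point, without reference to movement or batching. Definition 3.1 is in the spirit of the list-of-points model of Andoni et al., though it is narrower. To our knowledge, the bound (1), its optimality and the role of the jump rate are new.

## 5 DISCUSSIONS

Theorems 2.1 and 2.2 determine the update time of table-based LSH maintenance up to logarithmic factors. Three points delimit the result.

First, the factor $(r/n)^\kappa$ relies on paying per table. If a batch costs $T_r$ however few tables it touches, the proof of Lemma 2.5 gives $\widetilde O(U_1)$. This is a corrected form of the original theorem, and it matches the single-index lower bound.

Second, $N(h)$ ranges over earlier rounds as well as the current one, because outdated entries are never deleted individually.

Third, the lower bound does not cover multi-probe or data-dependent indexes. The rebuild rates (5) make no use of hashing, so the same scheduler can drive such indexes, with their own build costs in place of $B(r)$.
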